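# Secure state estimation of droop-controlled feeders can require a sampling rate exponential in the number of attacked sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring a distribution grid through corrupted meters raises the question of how fast the meters must be read. We study this question for the Lur'e-type model of a droop-controlled line feeder with arbitrary measured inputs, $N_c$ sensors and $N_a$ attacked sensors. Consider the feeders whose reactances lie in fixed ranges and whose droop slopes and inverter rates are bounded above. For sufficiently large $N_a<N_c/4$, the largest inter-sample time that permits secure estimation of all of them is $\rho^{-2N_a}$, up to factors polynomial in $N_c$, with an explicit $\rho>1$. The impossibility result covers every estimator, and a sample-and-hold multi-observer with closed-form gains attains the bound. An exponential limit with a smaller base already holds when the inverter rates take two arbitrarily close values.

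## 1. Introduction

A state estimator is secure if its accuracy does not depend on the signals that an attacker injects into some of the sensors. With continuous measurements, this is a matter of redundancy: $N_a$ attacks can be tolerated if a robust observer still exists after any $2N_a$ sensors are removed. See Chong et al. (2015) for linear plants and Chong et al. (2020) for nonlinear plants.

Gootzen and Chong (2026) extended the multi-observer of Chong et al. (2020) to nonuniformly sampled Lur'e-type systems and applied it to a low-voltage feeder. They assume that fewer than half of the sensors are attacked and that the inter-sample times are bounded. They do not determine how these two requirements interact.

For a linear plant they hardly interact. Periodic sampling preserves observability from each sensor subset for all but countably many periods (Kalman et al., 1963). For nonlinear plants without attacks, Raff et al. (2008) and Karafyllis and Kravaris (2009) give sufficient sampling rates for particular observers. We know of no earlier result that gives a necessary rate in terms of the number of attacks.

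In this paper, we show that for the feeder model each further attacked sensor asymptotically multiplies the worst-case sampling rate by a constant, and we identify that constant. Our contributions are:

- closed-form gains that make the estimator of Gootzen and Chong (2026) secure when $4N_a<N_c$ and the inter-sample times are at most $c_1N_c^{-5}\rho^{-2N_a}$ (Theorem 1);
- for large $N_a<N_c/2$, feeders on which suitable inputs and attacks defeat every estimator unless some inter-sample time is exponentially small in $N_a$ (Theorem 2);
- the exact base of the exponential for $N_a<N_c/4$ (Corollary 3).

## 2. Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm and its induced norm are $|\cdot|$. The supremum norm is $\|\cdot\|$, or $\|\cdot\|_{[0,t]}$ on an interval. The vector of ones is $\mathbf 1$, and a subscript $S$ selects the rows in $S$. For $s>0$, let
$$\rho(s)=1+s/2+\sqrt{s+s^2/4},$$
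the larger root of $\rho+\rho^{-1}=2+s$.

## 3. Problem statement

We use the feeder model of Gootzen and Chong (2026), which rests on the linearized DistFlow equations of Baran and Wu (1989):
$$\dot x=-\Lambda x+\Lambda\phi(m),\qquad m=Cx+u+d,\qquad y=m+a+\eta. \tag{1}$$
Here $x\in\mathbb R^{N_c}$ contains the reactive powers of the inverters, $\Lambda=\operatorname{diag}(\lambda_i)$ their rates, and $\phi(m)=(\phi_i(m_i))_i$ their droop curves. The input $u$ is known at all times. The disturbance $d$, noise $\eta$ and attack $a$ are unknown. The signals $u,d,\eta$ are measurable and locally bounded.

With line reactances $X_i$ and service reactances $X_i'$,
$$-C=G:=[\min(p_i,p_j)]_{i,j}+\operatorname{diag}(r_i),\qquad p_i=2\sum_{l\le i}X_l,\qquad r_i=2X_i'.$$
The matrix $G$ is positive definite.

**Assumption 1.** For fixed positive constants $\underline X\le\bar X$, $\bar X'$, $\bar\lambda$ and $\zeta$, and all $i$,
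$$\underline X\le X_i\le\bar X,\qquad 0\le X_i'\le\bar X',\qquad 0<\lambda_i\le\bar\lambda,$$
and all difference quotients of $\phi_i$ lie in $[0,\zeta]$.

**Assumption 2.** The attack vanishes outside a fixed, unknown set of at most $N_a$ sensors, where $2N_a<N_c$.

**Assumption 3.** The output is received at times $0=t_0<t_1<\cdots$, with $0<\underline T\le t_{k+1}-t_k\le\bar T$.

An *estimator* is any causal map from an initial guess, the input $u$ and the samples $y(t_k)$ to an estimate $\hat x$. It is *secure* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that $\tilde x=x-\hat x$ satisfies
$$|\tilde x(t)|\le\beta(|\tilde x(0)|,t)+\gamma(\|(d,\eta)\|_{[0,t]}) \tag{2}$$
for all initial conditions, inputs, disturbances, noises and admissible attacks.

Gootzen and Chong (2026) also allow a sampling-induced term inside $\gamma$. That term can depend on the attack, so we exclude it. As in Chong et al. (2020), the error must then tend to zero when $d=\eta=0$.

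Let $T^*(N_c,N_a)$ be the supremum of those $\bar T$ for which every feeder satisfying Assumption 1 has a secure estimator on every schedule satisfying Assumption 3. We aim to determine $T^*$ in terms of
$$g:=2\bar X\zeta,\qquad \rho:=\rho(g).$$

## 4. Secure state estimator design

The architecture and selection rule are those of Gootzen and Chong (2026). The gains and their analysis are new. Throughout this section, $4N_a<N_c$.

### 4.1 Multi-observer

For each $S\subseteq[N_c]$ of size $N_c-N_a$ or $N_c-2N_a$, and $t\in[t_k,t_{k+1})$, let
$$\dot{\hat x}^S=-\Lambda\hat x^S+\Lambda\phi\Big(C\hat x^S+u+K^S\big(C_S\hat x^S(t_k)+u_S(t_k)-y_S(t_k)\big)\Big). \tag{3}$$
All observers start at $\hat x(0)$.

Since $|S|>N_c/2$, the set $S\cup\{0\}$ contains two consecutive integers $j,j+1$. Fix such a pair. Let $s(i)$ be the first element of $S$ met when walking from $i$ towards the pair, so that $s(i)=i$ for $i\in S$. With $p_0=v_0=0$, define $K^S$ by
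$$(K^Sv_S)_i=-v_{s(i)}-(p_i-p_{s(i)})\frac{v_{j+1}-v_j}{p_{j+1}-p_j}. \tag{4}$$
Thus the residual is extrapolated along the line, as in a load-flow sweep.

### 4.2 State estimate selection procedure

For $|S|=N_c-N_a$, let $\pi^S$ be the maximum of $|\hat x^S-\hat x^P|$ over the subsets $P\subseteq S$ of size $N_c-2N_a$. The estimate is
$$\hat x(t)=\hat x^{\sigma(t)}(t),\qquad \sigma(t)\in\operatorname*{arg\,min}_S\pi^S(t). \tag{5}$$

### 4.3 Convergence analysis

**Theorem 1.** There are $c_0,c_1>0$, depending only on the constants in Assumption 1, with the following property. If Assumptions 1–3 hold, $4N_a<N_c$ and
$$\bar T\le c_1N_c^{-5}\rho^{-2N_a},$$
then the estimator (3)–(5) is secure. With $\mu=\min_i\lambda_i/(N_c+1)$, it satisfies
$$|\tilde x(t)|\le c_0N_c^3\rho^{2N_a}\big(e^{-\mu t}|\tilde x(0)|+\|(d,\eta)\|_{[0,t]}\big). \tag{6}$$

**Proof.** Appendix A. ∎

## 5. A limit for all estimators

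Fix a droop curve $\phi_0$ satisfying Assumption 1 that has slope $\zeta$ on an interval $[w_n,w_{\max}]$ and is constant beyond $w_{\max}$. A saturated dead zone is an example. Call a feeder *uniform* if $X_i=\bar X$, $X_i'=0$ and $\phi_i=\phi_0$ for all $i$.

**Theorem 2.** Fix $\alpha\in(0,1)$. There are positive constants $c_2,c_3,\Omega,N_0$, depending only on $\alpha,\phi_0,\bar X,\bar\lambda$, with the following property. Let
$$N_0\le N_a<N_c/2,\qquad N_a^{-1/2}\le\kappa\le1,\qquad \rho_\kappa:=\rho\Big(\frac{g}{1+\Omega^2\kappa^2}\Big).$$
Then there is a uniform feeder with rates in $\{\bar\lambda,\kappa\bar\lambda,\alpha\kappa\bar\lambda\}$ for which both statements below hold.

(i) Take any schedule satisfying Assumption 3 with
$$\underline T\ge\frac{c_2\,\rho_\kappa^{-2N_a}}{\kappa\,(N_c-2N_a)}. \tag{7}$$
There are a bounded continuous input and two bounded solutions $x,x'$ of (1), with $d=\eta=0$ and attacks satisfying Assumption 2, that produce the same samples and satisfy $|x(t)-x'(t)|\ge c_3$ for all $t\ge0$. Hence no estimator is secure.

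(ii) If noise with $\|\eta_i\|\le c_2\rho_\kappa^{-2N_a}$ is allowed, two such solutions can produce the same output at all times.

**Proof.** Appendix B. ∎

The construction has three parts. A fixed group of inverters at the end of the feeder sustains an oscillating difference between two solutions. The inverters upstream of this group attenuate the oscillation by a factor $\rho_\kappa$ each. Finally, a small modulation of the input cancels the remainder exactly at the sampling times.

**Corollary 3.** There are $c_4,N_0>0$, depending only on the constants in Assumption 1, such that for $N_0\le N_a<N_c/4$,
$$c_1N_c^{-5}\rho^{-2N_a}\le T^*(N_c,N_a)\le c_4N_c^{-1/2}\rho^{-2N_a}.$$

**Proof.** The first inequality is Theorem 1. For the second, apply Theorem 2(i) to periodic schedules, with $\alpha=1/2$, $\kappa=N_a^{-1/2}$ and $\phi_0$ equal to $\zeta$ times the unit saturation. Since $\ln\rho(\cdot)$ is Lipschitz on $[g/(1+\Omega^2),g]$, we have $\ln\rho-\ln\rho_\kappa=O(1/N_a)$. Hence $\rho_\kappa^{-2N_a}=O(\rho^{-2N_a})$. Also, $\kappa(N_c-2N_a)\ge N_c^{1/2}$. ∎

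With the same choices, Theorem 2(ii) shows that the noise gain in (6) is optimal up to a polynomial factor, even among estimators with continuous measurements.

The exact base uses a fixed number of inverters whose rates decrease with $N_a$. A small fixed $\kappa$ gives a base arbitrarily close to $\rho$ with rates independent of $N_a$. The choice $\kappa=1$ gives an exponential limit with only the rates $\bar\lambda$ and $\alpha\bar\lambda$, however close $\alpha$ is to one.

Both attacks and unequal rates are needed for such a limit:

- If $N_a=0$, a copy of the plant that is reset to $C^{-1}(y-u)(t_k)$ is secure for every $\bar T$.
- If all rates equal $\lambda$, an open-loop copy is secure. For $d=0$, its error obeys $\dot e=-\lambda(e+E(t)Ge)$ with $E\ge0$ diagonal, so $e^TGe$ decays at rate $2\lambda$. The disturbance enters with bounded gain.

## 6. Case study: parameters of a residential network

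The benchmark in Gootzen and Chong (2026) has $\zeta=1$ and a largest line reactance of $0.07067$ ohm. These values give $g\approx0.141$ and $\rho^2\approx2.11$. For long feeders with these bounds, each further attacked meter asymptotically more than doubles the worst-case sampling rate.

The five-customer benchmark itself is too short to show this, as the secant condition (Sontag, 2006) reveals. The open-loop error obeys $\dot e=-\Lambda(e+EGe)$ with $0\le E\le I$. The vectors $q_1=Ee$ and $q_2=Ge/|G|$ satisfy $|q_i|^2\le q_i^Te$, so
$$2q_1^Tq_2\ge|q_1+q_2|^2-(q_1+q_2)^Te\ge-|e|^2/4.$$
Hence $\frac{d}{dt}e^T\Lambda^{-1}e\le-(2-|G|/4)|e|^2$. The benchmark has $|G|\le\operatorname{tr}G<1.64$, so its state can be estimated without any voltage measurement.

## 7. Conclusion

For line feeders with large $N_a<N_c/4$, the worst-case sampling rate is $\rho^{2N_a}$ up to polynomial factors. No estimator improves on the sample-and-hold multi-observer by more than such a factor.

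The result is asymptotic, and we have not tried to make $N_0$ small. The input in Theorem 2(i) depends on the schedule and varies on the time scale (7). Rate-limited inputs, unpredictable schedules and a matching design for $N_a\ge N_c/4$ are left for future work.

## References

Baran, M.E. and Wu, F.F. (1989). Network reconfiguration in distribution systems for loss reduction and load balancing. *IEEE Trans. Power Delivery*, 4(2).

Chong, M.S., Sandberg, H., and Hespanha, J.P. (2020). A secure state estimation algorithm for nonlinear systems under sensor attacks. *IEEE CDC*. arXiv:2008.12697.

Chong, M.S., Wakaiki, M., and Hespanha, J.P. (2015). Observability of linear systems under adversarial attacks. *American Control Conference*.

Fawzi, H., Tabuada, P., and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 59(6).

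Gootzen, J. and Chong, M.S. (2026). Secure estimator design for Lur'e-type systems with nonuniformly and synchronously sampled measurements under attacks. arXiv:2604.23217.

Kalman, R.E., Ho, Y.C., and Narendra, K.S. (1963). Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1.

Karafyllis, I. and Kravaris, C. (2009). From continuous-time design to sampled-data design of observers. *IEEE Trans. Automatic Control*, 54(9).

Liberzon, D. (2003). *Switching in Systems and Control*. Birkhäuser.

Raff, T., Kögel, M., and Allgöwer, F. (2008). Observer with sample-and-hold updating for Lipschitz nonlinear systems with nonuniformly sampled measurements. *American Control Conference*.

Sontag, E.D. (2006). Passivity gains and the "secant condition" for stability. *Systems & Control Letters*, 55(3).

## Appendix A. Proof of Theorem 1

We treat sampling by a small-gain argument, as Karafyllis and Kravaris (2009) do. Write $N=N_c$. The letter $c$ denotes constants that depend only on those in Assumption 1.

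**Error dynamics.** Let $S$ be attack-free. Put $K=K^S$, $e=x-\hat x^S$ and $v=Ge$. By the sector condition, there are $E_i(t)\in[0,\zeta]$ with
$$\dot e_i=-\lambda_ie_i-\lambda_iE_i\big((v+Kv_S)_i+\Delta_i\big), \tag{A.1}$$
where
$$\Delta(t)=KG_S\big(e(t_k)-e(t)\big)-K(d_S+\eta_S)(t_k)-d(t).$$
Let $V_i=v_i-r_ie_i$ and $V_0=0$. Then
$$\frac{V_{i+1}-V_i}{p_{i+1}-p_i}=\sum_{l>i}e_l. \tag{A.2}$$
By (4) and (A.2), the entries of $G$ and $KG_S$, and the absolute row sums of $K$, are bounded by $cN$.

For $i\in S$, we have $(v+Kv_S)_i=0$. For $i\notin S$ and $s=s(i)$, summing (A.2) gives
$$V_i-V_s-(p_i-p_s)\frac{V_{j+1}-V_j}{p_{j+1}-p_j}=
\begin{cases}-\sum_{j<l<i}\big(p_i-\max(p_l,p_s)\big)e_l,&i>j+1,\\[2pt]
-\sum_{i<l\le j}\big(\min(p_l,p_s)-p_i\big)e_l,&i<j.\end{cases}$$
On either side of the pair, list the indices outside $S$ as $i_1,i_2,\dots$, moving outwards. There are at most $2N_a$ of them. No index strictly between $s(i)$ and $i$ belongs to $S$. Therefore
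$$\big|(v+Kv_S)_{i_n}-r_{i_n}e_{i_n}\big|\le2\bar X\sum_{l<n}(n-l)|e_{i_l}|+cN\sum_{l\in S}|e_l|. \tag{A.3}$$

**Weighted bounds.** Fix a horizon $t'$ and a number $\nu>\|(d,\eta)\|_{[0,t']}$. Define
$$W(t)=\exp(-\mu t)|e(0)|+\nu,\qquad \|f\|_W=\sup_{t\le t'}\frac{|f(t)|}{W(t)}.$$
Let $Y=\sum_i\|e_i\|_W$ and $D=\max_i\|\Delta_i\|_W$, both of which are finite.

For small $c_1$, the weight $W$ changes by at most a factor of two between samples. Then (A.1) gives $\|\dot e_i\|_W\le cN(Y+1)$. Integrating from $t_k$ to $t$ yields
$$D\le cN^3\bar T(Y+1)+cN. \tag{A.4}$$

Suppose that $\dot e_i=-\lambda_i(1+rE_i)e_i-\lambda_iE_if$ with $r\ge0$. Since $\lambda_i/(\lambda_i-\mu)\le\theta:=1+1/N$, variation of constants gives
$$\|e_i\|_W\le1+\theta\zeta\|f\|_W.$$
Thus $\|e_i\|_W\le1+2\zeta D$ for $i\in S$. For the other indices, (A.3) gives
$$\|e_{i_n}\|_W\le U+\theta g\sum_{l<n}(n-l)\|e_{i_l}\|_W,\qquad U=cN^2(1+D).$$
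Taking second differences shows that the recursion $b_n=1+g\sum_{l<n}(n-l)b_l$ has the solution
$$b_n=\frac{\rho^n+\rho^{1-n}}{1+\rho}\le\rho^{n-1}.$$
By induction, $\|e_{i_n}\|_W\le U\theta^{n-1}b_n$. Since $\theta^{2N_a}<2$, summing and using (A.4) gives
$$Y\le cN^2\rho^{2N_a}(1+D)\le cN^5\rho^{2N_a}\bar T(Y+1)+cN^3\rho^{2N_a}.$$
For small $c_1$, it follows that $Y\le cN^3\rho^{2N_a}$. Letting $\nu$ decrease to $\|(d,\eta)\|_{[0,t']}$ proves a bound of the form (6) for every attack-free observer.

**Selection.** This step is due to Chong et al. (2020). Some set $S^*$ of size $N-N_a$ is attack-free. The selected set $\sigma$ contains an attack-free set $P$ of size $N-2N_a$. Hence
$$|\tilde x|\le|x-\hat x^P|+\pi^\sigma\le|x-\hat x^P|+\pi^{S^*}.$$
The right-hand side is at most three times the largest error of an attack-free observer. ∎

## Appendix B. Proof of Theorem 2

Rescale time so that $\bar\lambda=1$, and put $h=N_c-2N_a$. We construct a bounded solution of
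$$\dot e_j=-\lambda_j\big(e_j+k_j(t)\omega_j\big),\qquad \omega_j=\sum_l\min(j,l)e_l,\qquad 0\le k_j\le g, \tag{B.1}$$
that stays away from zero and has $\omega_j(t_k)=0$ for all $j\le h$ and all $k$. We then realize it as the difference of two solutions of (1). Signals are constructed on $\mathbb R$ and afterwards restricted to $t\ge0$.

### B.1 An oscillator whose total can be prescribed

Switching among stable linear systems can cause instability (see Liberzon, 2003). We need an instance with the feeder's structure that can also track small perturbations exactly.

**Lemma 4.** Given $\alpha\in(0,1)$, there are a finite set $\mathcal P$ of positive integers, a diagonal matrix $\Lambda_0$ with entries $\lambda_s\in\{\alpha,1\}$, a smooth periodic function $F^0$, and constants $\bar k,\epsilon,\underline z,\bar z>0$ with the following property. Let $H=[\min(s,s')]_{s,s'\in\mathcal P}$. Whenever $F\in C^1(\mathbb R)$ and $w\in C(\mathbb R)$ satisfy
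$$\|F-F^0\|+\|\dot F-\dot F^0\|+\|w\|\le\epsilon, \tag{B.2}$$
there are a continuous diagonal $E(t)$ with entries in $[0,\bar k]$ and a solution of
$$\dot z=-\Lambda_0\big(z+E(t)(Hz+w\mathbf 1)\big) \tag{B.3}$$
with $\mathbf 1^Tz=F$ and $\underline z\le|z|\le\bar z$ at all times.

**Proof.** *Step 1: an expanding cycle.* Let $w=0$ and $R=3^L$, with $L$ to be chosen. Take as sites $2R$, $3R$, and the cluster $R+j$ with $|j|\le(R-1)/2$.

A *pulse* on a set $J$ of sites applies $E=\bar kI_J$ for a time $\bar k^{-1/2}$, where $I_J$ is the diagonal indicator of $J$. Its transition matrix is
$$\exp\big(-\bar k^{-1/2}\Lambda_0-\bar k^{1/2}\Lambda_0I_JH\big).$$
The matrix $\Lambda_0I_JH$ is self-adjoint and positive semidefinite in the inner product defined by $H$. As $\bar k\to\infty$, the transition matrix therefore tends to the projection onto its kernel along its range. This projection replaces $z$ by the unique vector $z^+$ that agrees with $z$ outside $J$ and has $(Hz^+)_J=0$. It does not depend on $\Lambda_0$.

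Entries $(-q/2,q,-q/2)$ at three equally spaced sites have zero sum and zero first moment. They therefore contribute nothing to $(Hz)_s$ unless $s$ lies strictly between the outer two sites. Using this fact, we follow one cycle in the limit $\bar k\to\infty$.

1. Pulse all sites except $3R$. The result is $z_{3R}$ times the vector with entries $(-1,1)$ at $(2R,3R)$ and zeros elsewhere. Normalize $z_{3R}=1$.
2. Pulse $\{R,3R\}$. The result is $(1/2,-1,1/2)$ at $(R,2R,3R)$.
3. For $l=1,\dots,L$ in turn, pulse $2R$, $3R$, and the cluster sites $R+j$ with $j$ divisible by $3^{L-l}$ but not by $3^{L-l+1}$. Each nonzero cluster entry $q$ acquires two neighbours $-q/2$ at distance $3^{L-l}$. The entries at $2R$ and $3R$ become zero.
4. The cluster is now symmetric about $R$, and its positive and negative entries sum to $\pm2^{L-2}$. Define $\Lambda_0$ by giving rate $\alpha$ to the sites with negative entries and rate $1$ to all others. Apply $E=0$ for one time unit.
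5. Pulse $\{3R\}$. By the symmetry, the entry at $3R$ becomes $q_L=2^{L-2}(e^{-\alpha}-e^{-1})/3$.

The limiting cycle has rank one and trace $q_L$. Choose $L$ with $q_L>1$. Then fix $\bar k$ so large that the transition matrix $\Psi$ of the cycle has $\det(I-\Psi)<0$.

*Step 2: an analytic periodic solution.* Extend $E$ periodically and replace it by a Fejér mean of high order. Its diagonal entries become trigonometric polynomials with values in $(0,\bar k]$. The determinant stays negative, because Fejér means converge in $L^1$.

Now multiply $E$ by a factor in $[0,1]$. The determinant is positive at the factor $0$, so it vanishes at some factor in $(0,1)$. We obtain analytic periodic gains $0<E_s^0(t)<\bar k$ and a nonzero analytic periodic solution $z^0$.

Let $\mathcal P$ consist of the sites with $z_s^0\not\equiv0$, and discard the others. Put $v^0=Hz^0$ and $F^0=\mathbf 1^Tz^0$. No component $v_s^0$ vanishes identically, since $z_s^0$ would then be both periodic and decaying. Each component therefore has finitely many zeros per period. The vector $v^0(t)$ never vanishes, because $H$ is invertible and $z^0(t)\ne0$.

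*Step 3: tracking.* Add $F-F^0$ to one component of $z^0$ and call the result $z^1$. It has total $F$ and is within $O(\epsilon)$ of $z^0$ in $C^1$.

Centre disjoint intervals $\mathcal I$ of a common length at the times when some $v_s^0$ vanishes. On each interval, solve (B.3) from the value of $z^1$ at the centre, using $v=Hz+w\mathbf 1$ and the feedback
$$E_s=E_s^0-\lambda_sv_s\,\frac{\dot F+\sum_{l}\lambda_l(z_l+E_l^0v_l)}{\sum_l\lambda_l^2v_l^2}.$$
This feedback enforces $\mathbf 1^T\dot z=\dot F$. It is smooth in $(z,w,\dot F)$ near $(z^0,0,\dot F^0)$, where it equals $E^0$. By Gronwall's inequality, for small $\epsilon$ the solution $z^{\mathcal I}$ exists on $\mathcal I$ and is within $O(\epsilon)$ of $z^0$ in $C^1$. Its gains are $E^0+O(\epsilon)$.

Let $\psi_{\mathcal I}$ be translates of one smooth cutoff, supported in $\mathcal I$ and equal to one on its middle half. Set
$$z=z^1+\sum_{\mathcal I}\psi_{\mathcal I}\,(z^{\mathcal I}-z^1).$$
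Then $\mathbf 1^Tz=F$, and $z$ is within $O(\epsilon)$ of $z^0$ in $C^1$. On the middle halves, (B.3) already holds. Elsewhere, every $|v_s^0|$ is bounded away from zero, so (B.3) holds with
$$E_s=-\frac{\dot z_s/\lambda_s+z_s}{(Hz)_s+w}=E_s^0+O(\epsilon).$$
The two definitions of $E$ agree where they meet. All estimates are uniform in time by periodicity, so a small $\epsilon$ gives the claim. ∎

### B.2 The feeder

Choose a real trigonometric polynomial $F^1$ with
$$\|F^1-F^0\|+\|\dot F^1-\dot F^0\|\le\epsilon/4.$$
Let $\Omega>0$ bound its frequencies, and let $A$ be the sum of the moduli of its Fourier coefficients. Put $g_\kappa=g/(1+\Omega^2\kappa^2)$, so that $g_1\le g_\kappa\le g$. Fix an integer
$$M\ge\max\{\bar k/g,\ 4A/(g_1\epsilon)\}.$$
Let $b=N_c-M\max\mathcal P$ and $n=b-h=2N_a-M\max\mathcal P$. For large $N_0$, we have $n\ge1$. Divide the customers into three groups.

- The *oscillator* consists of the customers $b+Ms$ with $s\in\mathcal P$. Their rates are the entries of $\kappa\Lambda_0$.
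- The *screen* consists of $h+1,\dots,b$. These have rate $1$ and $k_j=g$.
- All other customers have rate $1$, $k_j=0$ and $e_j=0$.

The screen depends on the oscillator only through the total $\Phi=\sum_{j>b}e_j$. With $\xi=(e_{h+1},\dots,e_b)$, $p=(h+1,\dots,b)$ and $Q=I+g[\min(j,l)]_{h<j,l\le b}$, it obeys
$$\dot\xi=-Q\xi-gp\,\Phi,\qquad f:=\Phi+\mathbf 1^T\xi,\qquad \omega_b=b\Phi+p^T\xi. \tag{B.4}$$
For $j\le h+1$, we have $\omega_j=jf$. We must therefore arrange that $f(t_k)=0$.

### B.3 Attenuation along the screen

Consider the steady-state response of the stable system (B.4) to $\Phi=\exp(\mathrm i\nu t)$ with $|\nu|\le\kappa\Omega$. The second difference of $\omega$ at $j$ is $-e_j$. The complex amplitudes thus satisfy
$$\omega_{j+1}+\omega_{j-1}=\Big(2+\frac g{1+\mathrm i\nu}\Big)\omega_j\quad(h<j\le b),\qquad \omega_{b+1}-\omega_b=1.$$
The bracket has real part at least $2+g_\kappa$. Hence $W_j=|\omega_j|$ satisfies
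$$W_{j+1}+W_{j-1}\ge(2+g_\kappa)W_j. \tag{B.5}$$
Since $W_{h+1}\ge W_h$, the sequence is nondecreasing, and
$$1\ge W_{b+1}-W_b\ge g_\kappa W_b.$$
Inequality (B.5) can also be written as $W_{j+1}-W_j/\rho_\kappa\ge\rho_\kappa(W_j-W_{j-1}/\rho_\kappa)$. Iterating from $W_h=h|f|$ and $W_{h+1}=(h+1)|f|$ gives
$$W_b\ge\rho_\kappa^{\,n-1}(1-1/\rho_\kappa)\,h|f|.$$
By superposition, the periodic response to $\Phi(t)=F^1(\kappa t)$, marked by the superscript $1$, satisfies
$$\max_{j\le b}\|\omega_j^1\|\le\frac A{g_1}\le\frac{M\epsilon}4,\qquad \|f^1\|\le\bar f:=\frac{c\,\rho_\kappa^{-2N_a}}h. \tag{B.6}$$
Here $c$ does not depend on $N_c$, $N_a$ or $\kappa$.

### B.4 Exact cancellation at the sampling times

Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=\|\psi\|=1$ and $\int\psi=0$. Put
$$\tau=\frac{8\|\dot\psi\|\bar f}{\kappa\epsilon}.$$
For large enough $c_2$, condition (7) gives $\tau\le\underline T$. We have $n\le2N_a$, $b\le3N_ah$, $\kappa\ge N_a^{-1/2}$ and $\rho_\kappa\ge\rho_1>1$. Hence both $nb\tau$ and $b\bar f$ are $O(N_a^{5/2}\rho_1^{-2N_a})$. Choose $N_0$ so that
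$$4gnb\tau\le1,\qquad (2+3b)\bar f\le\epsilon/4. \tag{B.7}$$

For a bounded sequence $q=(q_k)$, let
$$\chi(t)=\sum_kq_k\,\psi\big((t-t_k)/\tau\big),\qquad Z(t)=\int_{-\infty}^t\chi.$$
The summands have disjoint supports and zero mean. Thus $\chi(t_k)=q_k$, $\|\chi\|\le\|q\|$ and $\|Z\|\le\tau\|q\|$.

Let $\xi$ be the response of (B.4), from rest, to $\Phi=\chi$. Then $\xi'=\xi+gpZ$ satisfies $\dot\xi'=-Q(\xi'-gpZ)$. In an orthonormal eigenbasis of $Q$, each coordinate is a first-order lag with unit gain, so $|\xi'|\le g|p|\|Z\|$. Using $|p|\le b\sqrt n$ and (B.7), we obtain
$$\sum_j|\xi_j|\le2g\sqrt n\,|p|\,\|Z\|\le2gnb\tau\|q\|\le\|q\|/2.$$
The linear map $q\mapsto(f(t_k))_k$ on $\ell^\infty$ therefore differs from the identity by at most $1/2$ in norm. So some $q$ with $\|q\|\le2\bar f$ is mapped to $(-f^1(t_k))_k$. This correction changes each $\omega_j$ with $j\le b$ by at most $3b\bar f$.

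Add the two responses, so that $\Phi(t)=F^1(\kappa t)+\chi(t)$. Then $f(t_k)=0$ for all $k$.

It remains to make the oscillator produce this $\Phi$. Define $F(\kappa t)=\Phi(t)$ and $w(\kappa t)=\omega_b(t)/M$. Four contributions to the left-hand side of (B.2) are each at most $\epsilon/4$:

- the difference $F^1-F^0$, by its choice;
- the term $\omega_b^1/M$, by (B.6);
- the derivative of the correction, which is at most $2\bar f\|\dot\psi\|/(\kappa\tau)$;
- the correction's effect on $F$ and $w$, by (B.7).

Lemma 4 therefore supplies $z$ and $E$. Set
$$e_{b+Ms}(t)=z_s(\kappa t),\qquad k_{b+Ms}(t)=E_s(\kappa t)/M\le g.$$
Since $\omega_{b+Ms}(t)=\omega_b(t)+M(Hz(\kappa t))_s$, equation (B.1) now holds for every customer, with continuous gains. Moreover, $|e|\ge\underline z$, and all $|\omega_j|$ are bounded by a constant independent of $N_c$, $N_a$, $\kappa$ and the schedule.

### B.5 Realization by the nonlinear plant

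Let $v=Ge=2\bar X\omega$. Multiply $e$ by a fixed positive constant so that $|v_j|\le w_{\max}-w_n$ for all $j$. Then $|e|\ge c_3$ for a constant $c_3>0$. Define
$$m_j'=w_{\max}-(k_j/g)|v_j|+\max(v_j,0),\qquad m_j=m_j'-v_j.$$
A fraction $k_j/g$ of the interval between $m_j$ and $m_j'$ lies on the ramp of $\phi_0$, and the rest lies in saturation. Hence
$$\phi_0(m_j)-\phi_0(m_j')=-\zeta(k_j/g)v_j=-k_j\omega_j.$$
Let $x'$ solve $\dot x'=-\Lambda x'+\Lambda\phi(m')$ with $x'(0)=0$. Put $u=m'+Gx'$ and $x=x'+e$. These signals are bounded and continuous. By (B.1), both $x$ and $x'$ solve (1) with input $u$ and $d=0$, and their uncorrupted outputs are $m$ and $m'$.

We finish with the usual splitting argument (Fawzi et al., 2014; Chong et al., 2015). Divide the last $2N_a$ sensors into two sets of size $N_a$. For $x$, attack the first set with $a_j=v_j$. For $x'$, attack the second set with $a_j=-v_j$. The two outputs then agree on these sensors at all times. On the first $h$ sensors they agree at every $t_k$, since $v_j(t_k)=2\bar Xjf(t_k)=0$.

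From the same initial guess, any estimator returns the same estimate for both solutions. Since $|x-x'|\ge c_3$, it cannot converge to both. This proves (i).

For (ii), repeat the construction with $\chi=0$. By (B.6), the first $h$ outputs then differ by at most a constant times $h\bar f=c\rho_\kappa^{-2N_a}$ at all times. Assign this difference to the noise of one solution, and enlarge $c_2$ if necessary. ∎
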